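\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\AC}{\mathbf{(AC)}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title[Impulse controllability to random targets]{Impulse approximate controllability to random targets with time-independent noise coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

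\begin{abstract}
We ask whether one impulse can steer a stochastic evolution equation close to an arbitrary random target, including targets that depend on the noise arriving after the impulse. For $dy=\Delta y\,dt+a(x)y\,dW$ on $\R^d$ with $d\ge2$, it can, for a Baire-generic smooth $a$ supported in a given ball and any control set having positive measure outside that ball. In particular, deterministic initial data then produce a dense set of random terminal states. This fails for every compactly supported $a$ if $d=1$ or if $a$ is radial. For self-adjoint generators with discrete spectrum and a spectral inequality, some bounded time-independent noise operator has this property if and only if the eigenvalues satisfy a condition of M\"untz type. The condition holds on a square and fails on an interval and on spheres. Finally, for any bounded time-independent noise operator, steering zero to a certain Gaussian target with mean-square error $\epsilon$ costs at least $e^{c/\epsilon}$.
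\end{abstract}

\maketitle

\section{Introduction}

An impulse control acts on a system at isolated instants and leaves it alone in between. For deterministic parabolic equations, one instant already achieves a great deal. In \cite{PWX}, the authors showed that one localized impulse brings a solution of the heat equation arbitrarily close to zero, and they estimated its cost. In \cite{BP}, the authors derived such estimates from a spectral inequality and applied them to degenerate operators.

In \cite{Liu}, the author took up the same problem for $dy=Ay\,dt+F(t)y\,dW$, where $F$ is a bounded adapted scalar process. Theorem 2.1 there states that, under a spectral inequality with exponent $\gamma<1$, one impulse at a time $\tau\in[T/2,T)$ achieves $\E\|y(T)\|^2\le\epsilon\E\|y_0\|^2$ at a cost of order $\exp(C\ln^\gamma(e+1/\epsilon))$. The target is zero. For stochastic equations, however, approximate controllability usually means that every square integrable $\cF_T$-measurable target can be approached.

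This stronger property has been studied for distributed controls. In \cite{Lu}, the author proved, for the heat equation with a scalar noise coefficient, that it holds exactly when the set of control times has positive measure in every interval $(T-\delta,T)$. In \cite{LW}, the authors proved it on the torus for spatially analytic coefficients and controls acting up to time $T$. In \cite[Theorem 2.4]{LiuWu}, the condition of \cite{Lu} is stated to be necessary and sufficient in that analytic class too, and the obstruction is attributed to the filtration. For recent negative and positive results on null controllability with space-dependent noise, see \cite{HL} and \cite{HP}.

These results suggest that random targets are beyond the reach of an impulse. The control is fixed at time $\tau$, while the target may be any functional of the later Brownian path. We show that adaptedness alone is no obstacle. On $\R^d$ with $d\ge2$, adding an arbitrarily small, smooth, compactly supported function $a(x)$ to a deterministic coefficient $F(t)$ can make every random target approximately reachable by one localized impulse, at any time $\tau<T$. The restriction on $d$ is sharp. In the abstract setting of \cite{Liu}, we determine exactly which generators allow the same conclusion after a fixed bounded operator is added to $F(t)$. We know of no earlier equation with deterministic time-independent coefficients that has this property.

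The proofs use the Wiener chaos expansion of the solution, in the form going back to \cite{KV}, to replace the adjoint equation by an infinite chain of deterministic equations. On $\R^d$ we use the lack of null controllability of the heat equation in unbounded domains, found in \cite{MZ}, through the backward uniqueness theorem of \cite{ESS}. We then place small bumps in the coefficient $a$, which pass the vanishing of one member of the chain on to the next. Our test functions are those of Tychonoff \cite{Ty}. The counterexample for $d=1$ borrows the Gevrey parametrization of the flatness method \cite{LMR}, and the last step of Proposition \ref{prop} uses a simple version of the analytic smoothing in \cite{LW}.

Section 2 states the results, and Section 3 reduces them to deterministic questions. Section 4 treats the whole space, Section 5 generators with discrete spectrum, and Section 6 the cost. Examples are collected in Section 7.

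\section{Problem formulation and main results}

Throughout, $W$ is a real Brownian motion on $(\Omega,\cF,\bP)$ and $\{\cF_t\}$ is its augmented filtration. The spaces $H\neq\{0\}$ and $U$ are real separable Hilbert spaces. We write $L^q_{\cF_t}(\Omega;H)$ for the $\cF_t$-measurable elements of $L^q(\Omega;H)$, $\chi_G$ for an indicator function, and $|G|$ for Lebesgue measure.

Let $A\le0$ be self-adjoint on $H$. The operators $S(t)=e^{tA}$ are injective contractions. Let $B\in\cL(U,H)$, $K\in\cL(H)$, and let $F$ be a bounded, real, progressively measurable process. For $0\le\tau<T$ and $y_0\in H$, we study
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
dy=Ay\,dt+(F(t)+K)y\,dW(t), & t\in(0,T)\setminus\{\tau\},\\[1mm]
y(0^-)=y_0,\quad y(\tau)=y(\tau^-)+Bu.
\end{array}\right.
\end{equation}
Its mild solution is denoted by $y(\cdot;y_0,u)$. The system of \cite{Liu} is the case $K=0$. The control $u$ is $\cF_\tau$-measurable, so it is deterministic when $\tau=0$. For $q\in[2,\infty)$, the property of interest is the following.

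\smallskip
$\AC_q$: For all $y_0\in H$, $y_1\in L^q_{\cF_T}(\Omega;H)$ and $\epsilon>0$, there is $u\in L^q_{\cF_\tau}(\Omega;U)$ with $\E\|y(T;y_0,u)-y_1\|^q\le\epsilon$.
\smallskip

Clearly $\AC_q$ implies $\AC_2$. Put $\ell=T-\tau$ and
$$
\widetilde W(s)=W(\tau+s)-W(\tau)-\int_\tau^{\tau+s}F(t)\,dt,\qquad 0\le s\le\ell .
$$
The next assumption holds for every deterministic $F$. It is necessary for $\AC_2$ by Lemma \ref{red}.

\smallskip
$\mathbf{(F)}$: The $\sigma$-field $\cF_T$ is generated by $\cF_\tau$ and $\widetilde W$.
\smallskip

Our first two results concern the heat equation on the whole space:
\begin{equation}\label{heat}
H=U=L^2(\R^d),\qquad A=\Delta,\qquad Ky=a(x)y,\qquad Bu=\chi_Gu.
\end{equation}
Fix an open ball $Q\subset\R^d$. Let $\cX$ be the Fr\'echet space of all $a\in C^\infty(\R^d)$ with $\supp a\subset\overline Q$.

\begin{theorem}\label{T1}
Let $d\ge2$. There is a dense $G_\delta$ set $\cX_0\subset\cX$ with the following property. For every $a\in\cX_0$, every measurable $G$ with $|G\setminus Q|>0$, all $0\le\tau<T$ and every $F$ satisfying $\mathbf{(F)}$, the system \eqref{sys}, \eqref{heat} satisfies $\AC_q$ for all $q\in[2,\infty)$.
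\end{theorem}

Neither the restriction on $d$ nor the genericity can be removed.

\begin{theorem}\label{T2}
Let $a\in L^\infty(\R^d)$ have compact support. If $d=1$, or if $a$ is radial, then $\AC_2$ fails for \eqref{sys}, \eqref{heat}, for every choice of $G$, $F$ and $\tau<T$.
\end{theorem}

For the third result, suppose that $H$ has an orthonormal basis $\{e_k\}_{k\ge1}$ with $Ae_k=-\lambda_ke_k$, where $0<\lambda_1\le\lambda_2\le\cdots$ and $\lambda_k\to\infty$. Let $\cE_\lambda$ be the orthogonal projection onto the span of $\{e_k:\lambda_k\le\lambda\}$, and let $\cE_\lambda^\perp=I-\cE_\lambda$. We use the spectral inequality assumed in \cite{Liu}, and a condition on the eigenvalues alone.

\smallskip
$\mathbf{(H)}$: For some $\gamma\in(0,1)$ and $N>0$, one has $\|\cE_\lambda f\|\le e^{N(1+\lambda^\gamma)}\|B^*\cE_\lambda f\|$ whenever $\lambda>0$ and $f\in H$.

\smallskip
$\mathbf{(M)}$: If $\theta\in L^2(0,1)$ and $\sup_k\big|\int_0^1e^{\lambda_ks}\theta(s)\,ds\big|<\infty$, then $\theta=0$.
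\smallskip

Let $\cK_\beta\subset\cL(H)$ be the Hilbert space of operators with
$$
\|K\|_\beta^2=\sum_{j,k}e^{2\lambda_j^\beta+2\lambda_k^\beta}\langle Ke_k,e_j\rangle^2<\infty .
$$

\begin{theorem}\label{T3}
Let $A$ have discrete spectrum as above.

$(i)$ If $\mathbf{(M)}$ fails, then $\AC_2$ fails for every choice of $K$, $B$, $F$ and $\tau<T$.

$(ii)$ Suppose that $\mathbf{(M)}$ and $\mathbf{(H)}$ hold, and let $\beta\in(\gamma,1)$. Then for every $K$ in a dense $G_\delta$ subset of $\cK_\beta$, the system \eqref{sys} satisfies $\AC_q$ for all $q\in[2,\infty)$, all $0\le\tau<T$ and every $F$ satisfying $\mathbf{(F)}$.
\end{theorem}

The last result shows that the cost estimate of \cite{Liu} cannot extend to random targets. It requires no assumption on the spectrum of $A\le 0$.

\begin{theorem}\label{T4}
Let $F=0$, let $f\in H$ be a unit vector, and put $y_1=\big(W(T)-W(\frac{T+\tau}2)\big)f$. There are $c,\epsilon_0>0$, depending only on $\ell$, $\|K\|$ and $\|B\|$, such that for $0<\epsilon<\epsilon_0$ and $u\in L^2_{\cF_\tau}(\Omega;U)$,
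$$
\E\|y(T;0,u)-y_1\|^2\le\epsilon\quad\Longrightarrow\quad\E\|u\|^2\ge e^{c/\epsilon}.
$$
\end{theorem}

\begin{remark}
By duality, Theorem \ref{T1} is a uniqueness theorem for $dz=-(\Delta z+aZ)\,dt+Z\,dW$. For $a\in\cX_0$, the single deterministic function $z(0)|_G$ determines the random field $z(T)$.
\end{remark}

\begin{remark}
Replace the impulse $Bu$ by the drift $n\chi_{(\tau,\tau+1/n)}Bu$. The two states at time $\tau+1/n$, and hence at time $T$, differ by $o(1)$ in $L^2(\Omega;H)$. So the systems in Theorems \ref{T1} and \ref{T3}$(ii)$ are approximately controllable by distributed controls that stop before $T$. The necessary condition of \cite{Lu,LiuWu} therefore extends neither to $\R^d$ with $d\ge2$ nor to operator-valued noise coefficients.
\end{remark}

\begin{remark}
Assumption $\mathbf{(F)}$ also holds if $F(t)$ is a bounded Borel function of $(t,W(t))$, by the strong uniqueness theorem of \cite{Zv}. It fails when $\tau=0$, $T=1$ and $F$ is Tsirelson's drift \cite{Ts}.
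\end{remark}

\section{Auxiliary results}

For $\ell>0$, let $\Sigma_n=\{s\in\R^n:0<s_1<\dots<s_n<\ell\}$. The set $\Sigma_0$ is a point, and $s_0=0$. For $f\in H$, put $\phi_0[f]=S(\ell)f$ and
$$
\phi_n[f](s)=S(\ell-s_n)KS(s_n-s_{n-1})K\cdots KS(s_1)f,\qquad s\in\Sigma_n.
$$
Then
\begin{equation}\label{phi}
\|\phi_n[f]\|_{L^2(\Sigma_n;H)}\le\|K\|^n(\ell^n/n!)^{1/2}\|f\|.
\end{equation}
We call a sequence $h=(h_n)_{n\ge0}$, with $h_n\in L^2(\Sigma_n;H)$, \emph{admissible} if $\|h_n\|\le C^{n+1}$ for some $C$ and all $n$.

\begin{lemma}\label{chain}
For each admissible $h$, there is exactly one admissible $z=(z_n)$ such that, for all $n\ge0$ and a.e.\ $s\in\Sigma_n$,
\begin{equation}\label{rec}
z_n(s)=S(\ell-s_n)h_n(s)+\int_{s_n}^\ell S(r-s_n)K^*z_{n+1}(s,r)\,dr .
\end{equation}
It is given by
\begin{equation}\label{ser}
z_n(s)=\sum_{k\ge0}\int_{s_n<r_1<\dots<r_k<\ell}S(r_1-s_n)K^*S(r_2-r_1)\cdots K^*S(\ell-r_k)h_{n+k}(s,r)\,dr,
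\end{equation}
where the term $k=0$ is $S(\ell-s_n)h_n(s)$. In particular,
\begin{equation}\label{dual}
\langle z_0,f\rangle=\sum_{n\ge0}\langle h_n,\phi_n[f]\rangle,\qquad f\in H.
\end{equation}
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, the $k$th term of \eqref{ser} has norm at most $\|K\|^k(\ell^k/k!)^{1/2}\|h_{n+k}\|$ in $L^2(\Sigma_n;H)$. Hence \eqref{ser} defines an admissible sequence, which satisfies \eqref{rec} and \eqref{dual}. If $z'$ is the difference of two admissible solutions, then $k$ iterations of \eqref{rec} give $\|z'_n\|\le\|K\|^k(\ell^k/k!)^{1/2}\|z'_{n+k}\|$. This tends to zero as $k\to\infty$.
\end{proof}

Let $\cU(B)$ be the set of all $K\in\cL(H)$ such that, for every $\ell>0$ and every admissible $h$, the equality $B^*z_0=0$ implies $h=0$.

\begin{lemma}\label{red}
$(i)$ If $K\in\cU(B)$ and $\mathbf{(F)}$ holds, then $\AC_q$ holds for all $q\in[2,\infty)$.

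$(ii)$ Suppose that some $h_0\in H$ and some nonzero $h_1\in L^2(0,\ell;H)$ satisfy
\begin{equation}\label{obs}
S(\ell)h_0+\int_0^\ell S(s)K^*S(\ell-s)h_1(s)\,ds=0 .
\end{equation}
Then $\AC_2$ fails.

$(iii)$ If $\mathbf{(F)}$ fails, then $\AC_2$ fails.
\end{lemma}

\begin{proof}
By linearity, $\AC_q$ says that the bounded map $u\mapsto y(T;0,u)$ has dense range in $L^q_{\cF_T}(\Omega;H)$. The controls $u=\chi_\Gamma u_0$, with $\Gamma\in\cF_\tau$ and $u_0\in U$, span a dense subspace, so it suffices to consider them.

For $t\ge\tau$ let $\Lambda(t)=\exp\big(\int_\tau^tF\,dW-\frac12\int_\tau^tF^2dr\big)$. Both $\Lambda(T)$ and its inverse have moments of all orders. By Girsanov's theorem, under $d\bQ=\Lambda(T)\,d\bP$ the process $\widetilde W$ is a Brownian motion independent of $\cF_\tau$. For $g\in L^2(\Sigma_n;H)$, let $I_n(g)$ be its iterated It\^o integral with respect to $\widetilde W$. Applying the Burkholder--Davis--Gundy and Minkowski inequalities $n$ times gives
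\begin{equation}\label{bdg}
\|I_n(g)\|_{L^p(\bQ;H)}\le C_p^n\|g\|,\qquad 2\le p<\infty .
\end{equation}
By It\^o's formula, $\tilde y(s)=y(\tau+s)/\Lambda(\tau+s)$ solves $d\tilde y=A\tilde y\,ds+K\tilde y\,d\widetilde W$. Picard iteration therefore yields
\begin{equation}\label{chaos}
y(T;0,\chi_\Gamma u_0)=\chi_\Gamma\Lambda(T)\sum_{n\ge0}I_n(\phi_n[Bu_0]).
\end{equation}
The series converges in every $L^p(\bQ;H)$, $p<\infty$, by \eqref{phi} and \eqref{bdg}.

$(i)$ Let $\eta\in L^{q/(q-1)}_{\cF_T}(\Omega;H)$ annihilate the range, and fix $\Gamma\in\cF_\tau$. By H\"older's inequality, $\eta\in L^{p/(p-1)}(\bQ;H)$ for $p=q+1$. By \eqref{bdg} and the Riesz theorem, there is an admissible $h$ with
$$
\E_\bQ\langle\chi_\Gamma\eta,I_n(g)\rangle=\langle h_n,g\rangle\quad\text{for all $n$ and $g$}.
$$
From \eqref{chaos} and \eqref{dual} we get $\langle z_0,Bu_0\rangle=0$ for all $u_0$. Hence $h=0$. The iterated integrals span a dense subspace of the $\sigma(\widetilde W)$-measurable elements of $L^p(\bQ;H)$. Thus $\E_\bQ[\chi_\Gamma\chi_{\Gamma'}\eta]=0$ for all $\Gamma\in\cF_\tau$ and $\Gamma'\in\sigma(\widetilde W)$. By $\mathbf{(F)}$, $\eta=0$.

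$(ii)$ The variable $\eta=h_0+I_1(h_1)$ is a nonzero element of $L^2_{\cF_T}(\Omega;H)$. By \eqref{chaos} and independence,
$$
\E\langle\eta,y(T;0,\chi_\Gamma u_0)\rangle=\bQ(\Gamma)\big(\langle h_0,\phi_0[Bu_0]\rangle+\langle h_1,\phi_1[Bu_0]\rangle\big),
$$
and this is zero by \eqref{obs}.

$(iii)$ Let $\mathcal G=\cF_\tau\vee\sigma(\widetilde W)$, and choose $\Gamma'\in\cF_T\setminus\mathcal G$ and $f\ne0$. Then $\eta=(\chi_{\Gamma'}-\bQ(\Gamma'\,|\,\mathcal G))f$ is bounded and nonzero. It is orthogonal to \eqref{chaos}.
\end{proof}

\begin{lemma}\label{Gd}
The set $\cU(B)$ is a $G_\delta$ subset of $\cL(H)$ for the operator norm.
\end{lemma}

\begin{proof}
Extend all kernels by zero, and let $\{g_{n,l}\}_{l\ge1}$ be dense in $L^2(\R^n;H)$. Let $\mathcal N_{k,n,l}$ be the set of $K$ for which there are $\ell\in[1/k,k]$ and $h$ such that
$$
\|h_i\|\le k^{i+1}\ \text{ for all }i,\qquad\langle h_n,g_{n,l}\rangle\ge1,\qquad B^*z_0=0 .
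$$
The complement of $\cU(B)$ is the union of these countably many sets. We show that each is closed.

Let $K_j\in\mathcal N_{k,n,l}$ tend to $K$, with corresponding $\ell_j$ and $h^j$. Along a subsequence, $\ell_j\to\ell$ and $h_i^j\to h_i$ weakly for every $i$. The limit $h_i$ vanishes outside the simplex of length $\ell$, and the first two conditions are preserved. For fixed $f$, the kernels $\phi_i[f]$ built from $(K_j,\ell_j)$ converge in $L^2(\R^i;H)$ to those built from $(K,\ell)$, by dominated convergence. By \eqref{phi}, we may pass to the limit in \eqref{dual} with $f=Bu_0$. This gives $B^*z_0=0$.
\end{proof}

\section{Impulse approximate controllability on the whole space}

In this section $H=L^2(\R^d)$, $A=\Delta$, and bounded functions are identified with multiplication operators. A \emph{Gevrey test function} on an open interval $J$ is a function $\theta\in C_c^\infty(J)$ with $\|\theta^{(k)}\|_\infty\le C^{k+1}(k!)^{3/2}$ for some $C$. Such functions are dense in $L^2(J)$.

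We need the following special case of the main theorem of \cite{ESS}. No boundary condition is imposed.

\begin{lemma}[\cite{ESS}]\label{ess}
Let $v$ be a bounded smooth solution of $\partial_tv+\Delta v=0$ on $[t_0,t_1]\times\{|x|\ge R\}$. If $v(t_0,\cdot)=0$, then $v=0$.
\end{lemma}

\begin{lemma}\label{an}
Let $E$ be compact, let $O=\R^d\setminus E$, and let $a\in L^\infty(\R^d)$ vanish on $O$.

$(i)$ For $\sigma,t>0$, $g\in H$ and $w\in L^2(0,t;H)$, the function
$$
f=S(\sigma)g+\int_0^tS(r)aw(r)\,dr
$$
is real analytic on $O$. For each closed ball $V\subset O$ we have $\|f\|_{C^1(V)}\le C(\|g\|+\|w\|)$, with $C$ independent of $g$ and $w$.

$(ii)$ Suppose that $O$ is connected. For $t_0<\ell$, $g\in H$ and $w\in L^2(t_0,\ell;H)$, let
\begin{equation}\label{v}
v(t)=S(\ell-t)g+\int_t^\ell S(r-t)aw(r)\,dr,\qquad t_0\le t\le\ell .
\end{equation}
If $v(t_0)$ vanishes on a subset of $O$ of positive measure, then $v(t)=0$ on $O$ for all $t\in[t_0,\ell]$.
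\end{lemma}

\begin{proof}
$(i)$ The function $S(\sigma)g$ is entire, and is bounded by $C\|g\|$ on each compact subset of $\mathbb C^d$. Let $x\in O$, $x'\in E$, and let $x''\in\R^d$ satisfy $|x''|\le\frac12\operatorname{dist}(x,E)$. At the complex point $x+ix''-x'$, the heat kernel has modulus at most $(4\pi r)^{-d/2}e^{-3|x-x'|^2/(16r)}$. This is bounded uniformly in $r>0$. So the integral term extends holomorphically near each point of $O$, with a local bound $C\|w\|$. Cauchy's estimates give the $C^1$ bound.

$(ii)$ By $(i)$, $v(t)$ is analytic on $O$ for $t<\ell$. In particular, $v(t_0)=0$ on $O$. Choose $R$ with $E\subset\{|x|\le R-1\}$. The heat kernel, extended by zero to negative times, is smooth with bounded derivatives on $\{|x|\ge1\}$. Hence Lemma \ref{ess} applies to $v$ for each $t_1<\ell$. Analyticity then gives $v(t)=0$ on $O$ for $t<\ell$. The case $t=\ell$ follows by continuity in $H$.
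\end{proof}

The main step is the following construction. Write $B_0=\chi_{\R^d\setminus\overline Q}$.

\begin{proposition}\label{prop}
Let $d\ge2$, $a_0\in C_c^\infty(Q)$, $m\in\mathbb N$ and $\kappa>0$. There is $a\in C_c^m(Q)$ such that $\|a-a_0\|_{C^m}\le2\kappa$ and $a\in\cU(B_0)$.
\end{proposition}

\begin{proof}
A \emph{cap} on the open ball $D=D(c,r)$ is a function $\chi_Db$, where
\begin{equation}\label{cap}
b(x)=P(x)\,(r^2-|x-c|^2)^{m+1}e^{-|x-c|^2}
\end{equation}
and $P$ is a polynomial. Caps belong to $C^m(\R^d)$. Every function in $C_c^\infty(D)$ is a $C^m$ limit of caps on $D$: divide it by the last two factors in \eqref{cap}, and approximate the quotient by polynomials in $C^m(\overline D)$.

\smallskip
Step 1. \emph{Construction of $a$.}
Choose a ball $Q_0$ with $\supp a_0\subset Q_0$ and $\overline Q_0\subset Q$, and a cap $a_1$ on $Q_0$ with $\|a_1-a_0\|_{C^m}\le\kappa$. Choose open balls $V_1,V_2,\dots$ with disjoint closures in $Q\setminus\overline Q_0$, shrinking to a point $x_\infty\in Q\setminus\overline Q_0$ that lies in none of these closures. Fix also a ball $V_0$ with $\overline V_0\cap\overline Q=\varnothing$.

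Suppose that $a_j$ has been defined. Suppose also that it is supported in a set $E_j$ which is the union of $\overline Q_0$ and finitely many disjoint closed balls in $V_1\cup\dots\cup V_{j-1}$. Since $d\ge2$, the set $\R^d\setminus E_j$ is connected. Let
$$
\cC_j=\Big\{S(1/j)g+\int_0^jS(r)a_jw(r)\,dr:\ \|g\|\le1,\ \|w\|_{L^2(0,j;H)}\le1\Big\}.
$$
This set is convex, symmetric and weakly compact in $H$. By Lemma \ref{an}$(i)$, its elements are analytic outside $E_j$, and their norms in $C^1(\overline V_0\cup\overline V_j)$ are at most some $M_j$.

We claim that there are a finite nonempty set $X_j\subset V_j$ and $\epsilon_j>0$ such that
\begin{equation}\label{net}
f\in\cC_j,\quad\max_{X_j}|f|\le\epsilon_j\quad\Longrightarrow\quad\|f\|_{L^2(V_0)}\le1/j .
\end{equation}
Suppose not, and fix a dense sequence in $V_j$. For each $k$ there is $f_k\in\cC_j$ with $|f_k|\le1/k$ at the first $k$ points and $\|f_k\|_{L^2(V_0)}>1/j$. A subsequence converges weakly to some $f\in\cC_j$, and uniformly on $\overline V_0\cup\overline V_j$. Then $f$ vanishes on $V_j$ but not on all of $V_0$. This contradicts analyticity on the connected set $\R^d\setminus E_j$.

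Choose $r_j\le1$ so small that the balls $D(x,r_j)$, $x\in X_j$, have disjoint closures in $V_j$ and
\begin{equation}\label{rj}
M_jr_j\le\epsilon_j/j .
\end{equation}
Let $\rho_x\ge0$ be a cap on $D(x,r_j)$ with integral one. Put $a_{j+1}=a_j+\delta_j\sum_{x\in X_j}\rho_x$, where $\delta_j>0$ is so small that
$$
\|a_{j+1}-a_j\|_{C^m}\le2^{-j}\min\Big\{\kappa,\ \min_{i\le j,\ x\in X_i}\frac{\epsilon_i}{\|\rho_x\|_{H}}\Big\}.
$$
Then $a=\lim a_j$ exists in $C^m$ and satisfies $\|a-a_0\|_{C^m}\le2\kappa$ and
\begin{equation}\label{tail}
\|a-a_j\|_\infty\|\rho_x\|_H\le2^{1-j}\epsilon_j,\qquad x\in X_j .
\end{equation}

Let $\mathcal D$ consist of $Q_0$ and all the balls $D(x,r_j)$. Let $E$ be the union of their closures and $\{x_\infty\}$. It is a compact subset of $Q$ and contains $\supp a$. For each $D\in\mathcal D$, the set $\overline D$ has positive distance from $E\setminus\overline D$. So we can fix $\psi_D\in C_c^\infty(\R^d)$ equal to $1$ near $\overline D$ and to $0$ near $E\setminus\overline D$.

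The set $O=\R^d\setminus E$ is connected. Indeed, any two of its points are joined by a polygonal path avoiding $x_\infty$. This path meets only finitely many of the closed balls, and it can be diverted around each of them along a slightly larger sphere.

\smallskip
Step 2. \emph{Passing from one equation to the next.}
Let $0\le t_0<\ell$, and let $v$ be given by \eqref{v}, with a source of the form
\begin{equation}\label{w}
w(r)=S(\ell-r)g_1(r)+\int_r^\ell S(r'-r)\,a\,w_1(r,r')\,dr' .
\end{equation}
Here $g_1$ and $w_1$ are square integrable $H$-valued functions. Assume that $v(t_0)=0$ outside $\overline Q$. We show that
\begin{equation}\label{step}
v(t)=0\text{ on }O\text{ for all }t\in[t_0,\ell],\qquad w(r)=0\text{ on }O\text{ for a.e. }r .
\end{equation}

The first assertion is Lemma \ref{an}$(ii)$. For the second, fix a Gevrey test function $\theta$ on $(t_0,\ell)$. Below, $C$ may depend on $\theta$, $\ell$, $g_1$ and $w_1$, but not on $j$ or $x$. For $x\in X_j$ put
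$$
\varphi_x(r,x')=\sum_{k\ge0}\theta^{(k)}(r)\frac{(x_1'-x_1)^{2k}}{(2k)!}.
$$
This function is smooth, solves $\partial_r\varphi_x=\Delta\varphi_x$, and vanishes for $r\notin\supp\theta$. On $D=D(x,r_j)$ it satisfies $|\varphi_x-\theta|\le Cr_j^2$.

We test the equation $(\partial_t+\Delta)v=-aw$ against $\psi_D\varphi_x$. The function $(-\partial_r+\Delta)(\psi_D\varphi_x)$ has spatial support in $O$, where $v$ vanishes. Since $\psi_Da=\delta_j\rho_x$, division by $\delta_j$ gives
\begin{equation}\label{orth}
\int_{t_0}^\ell\!\int_{\R^d}\rho_x\,w\,\varphi_x\,dx'\,dr=0 .
\end{equation}

Define $w^j$ by \eqref{w} with $a_j$ in place of $a$. Then
\begin{equation}\label{wj}
\|w-w^j\|_{L^2(t_0,\ell;H)}\le C\|a-a_j\|_\infty .
\end{equation}
Put $\mu(r)=\|g_1(r)\|+\|w_1(r,\cdot)\|_{L^2(r,\ell;H)}$, so that $\mu\in L^2(t_0,\ell)$. Let $j\ge\ell$ be so large that $\ell-r\ge1/j$ on $\supp\theta$. Then $w^j(r)\in\mu(r)\cC_j$ for a.e.\ $r\in\supp\theta$. Consequently,
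$$
f_j:=\int\theta(r)w^j(r)\,dr\in L\,\cC_j,\qquad\text{where }L=1+\int|\theta|\mu\,dr .
$$
For such $r$ and for $x'\in D$, the $C^1$ bound on $\cC_j$ gives
$$
|\theta(r)w^j(r,x)-\varphi_x(r,x')w^j(r,x')|\le C\mu(r)M_jr_j .
$$
Multiply by $\rho_x(x')$ and integrate. Using \eqref{orth}, and then \eqref{rj}, \eqref{wj} and \eqref{tail}, we obtain for $x\in X_j$
$$
|f_j(x)|\le CM_jr_j+\Big|\iint\rho_x(w^j-w)\varphi_x\Big|\le C\big(j^{-1}+2^{1-j}\big)\epsilon_j .
$$
For large $j$, \eqref{net} therefore applies to $f_j/L$ and gives $\|f_j\|_{L^2(V_0)}\le L/j$. By \eqref{wj}, $f_j\to\int\theta w\,dr$ in $H$, so this integral vanishes on $V_0$.

Since $\theta$ ranges over a dense set, $w(r)=0$ on $V_0$ for a.e.\ $r$. By \eqref{w} and Lemma \ref{an}$(i)$, $w(r)$ is analytic on the connected set $O$ for a.e.\ $r$. This proves \eqref{step}.

\smallskip
Step 3. \emph{The whole chain vanishes on $O$.}
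Let $\ell>0$, and let $h$ be admissible with $B_0z_0=0$. By \eqref{rec} and Fubini's theorem, for a.e.\ $s\in\Sigma_n$ the data
$$
t_0=s_n,\quad g=h_n(s),\quad w=z_{n+1}(s,\cdot),\quad g_1=h_{n+1}(s,\cdot),\quad w_1=z_{n+2}(s,\cdot,\cdot)
$$
are square integrable and satisfy \eqref{w}. The corresponding function $v=v_{n,s}$ has $v(t_0)=z_n(s)$ and $v(\ell)=h_n(s)$. By \eqref{step} and induction on $n$, the functions $z_n(s)$ and $v_{n,s}(t)$ vanish on $O$ for all $n$, a.e.\ $s$ and all $t\in[s_n,\ell]$.

\smallskip
Step 4. \emph{The chain vanishes in the balls.}
Fix $D\in\mathcal D$ and write $\psi=\psi_D$. Let $b$ be the function of the form \eqref{cap} that equals $a$ on $D$, regarded now as a function on all of $\R^d$. The derivatives of $\psi$ are supported in $O$, so Step 3 gives
$$
(\partial_t+\Delta)(\psi v_{n,s})=-\psi a\,z_{n+1}(s,\cdot)=-b\,\psi z_{n+1}(s,\cdot)
$$
in the sense of distributions. As $\psi v_{n,s}\in C([s_n,\ell];H)$, Duhamel's formula applies. It shows that the admissible sequences $(\psi h_n)$ and $(\psi z_n)$ satisfy \eqref{rec} with $K=b$. By Lemma \ref{chain}, they also satisfy \eqref{ser} with $K=b$.

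Put $N_\sigma(f)=\|e^{\sigma\sqrt{-\Delta}}f\|$. The Fourier transform of $b$ is a polynomial times a modulated Gaussian, so $e^{\ell|\xi|}\hat b\in L^1$. Young's inequality and the bound $|\xi|-|\xi|^2\le1/4$ give
$$
N_\sigma(bf)\le C_bN_\sigma(f)\quad(0\le\sigma\le\ell),\qquad N_{\sigma+t}(S(t)f)\le e^{t/4}N_\sigma(f).
$$
Applying these estimates to each factor in \eqref{ser}, we find
$$
N_{\ell-s_n}(\psi z_n(s))\le e^{\ell/4}\sum_{k\ge0}C_b^k(\ell^k/k!)^{1/2}\|\psi h_{n+k}(s,\cdot)\| .
$$
The right side belongs to $L^2(\Sigma_n)$, so it is finite for a.e.\ $s$. For these $s$, the function $\psi z_n(s)$ is analytic on $\R^d$ and has compact support. Hence it is zero.

Thus $z_n$ vanishes on $O$ and on every ball of $\mathcal D$, so $z_n=0$ for all $n$. Now \eqref{rec} and the injectivity of $S(t)$ give $h=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By Lemma \ref{Gd}, $\cU(B_0)=\bigcap_k\mathcal O_k$ with each $\mathcal O_k$ open in $\cL(H)$. Each set $\mathcal O_k\cap\cX$ is open in $\cX$. We check that it is dense.

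By dilation, $C_c^\infty(Q)$ is dense in $\cX$. Given $a_0\in C_c^\infty(Q)$, $m$ and $\kappa$, take $a$ from Proposition \ref{prop}. Its mollifications at small scales lie in $C_c^\infty(Q)$ and converge to $a$ in $C^m$, hence in $\cL(H)$. One of them therefore lies in $\mathcal O_k$ and within $3\kappa$ of $a_0$ in $C^m$.

By Baire's theorem, $\cX_0=\cU(B_0)\cap\cX$ is a dense $G_\delta$ subset of $\cX$. Let $a\in\cX_0$ and $|G\setminus Q|>0$. By \eqref{rec} and Lemma \ref{an}$(i)$, $z_0$ is analytic on the connected set $\R^d\setminus\overline Q$. So $\chi_Gz_0=0$ implies $B_0z_0=0$. Hence $a\in\cU(\chi_G)$, and Lemma \ref{red}$(i)$ applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\mathcal A$ be the set of real power series $\sum c_k\lambda^k$ with $|c_k|\le C^{k+1}/(k!)^2$ for some $C$. Since $\sum_j\binom kj^2\le4^k$, it is a ring of entire functions, and it has no zero divisors.

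Take three linearly independent radial Gaussians $p_1,p_2,p_3$, and put $f_j=aS(\ell)p_j$. These functions have compact support, so
$$
P_j(\lambda)=\int f_j(x)\cos(x_1\sqrt\lambda)\,dx,\qquad R_j(\lambda)=\int f_j(x)\frac{\sin(x_1\sqrt\lambda)}{\sqrt\lambda}\,dx
$$
belong to $\mathcal A$. In both cases of the theorem,
$$
\hat f_j(\xi):=\int f_j(x)e^{-ix\cdot\xi}dx=P_j(|\xi|^2)-i\xi_1R_j(|\xi|^2),
$$
with $R_j=0$ when $a$ is radial. The two equations $\sum_jN_jP_j=\sum_jN_jR_j=0$ have a nonzero solution $(N_1,N_2,N_3)$ over the fraction field of $\mathcal A$. After clearing denominators, $N_j\in\mathcal A$.

Let $\theta\ne0$ be a Gevrey test function on $(0,\ell)$, with Laplace transform $\Theta$. The series $\theta_j=N_j(d/ds)\theta$ converges uniformly, and its Laplace transform is $N_j\Theta$. So the $\theta_j$ are not all zero, and $h_1(s)=\sum_j\theta_j(s)S(s)p_j$ is nonzero. The Fourier transform of
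$$
\int_0^\ell S(s)aS(\ell-s)h_1(s)\,ds=\sum_j\int_0^\ell\theta_j(s)S(s)f_j\,ds
$$
is $\Theta(|\xi|^2)\sum_jN_j(|\xi|^2)\hat f_j(\xi)=0$. Thus \eqref{obs} holds with $h_0=0$, and Lemma \ref{red}$(ii)$ applies.
\end{proof}

\section{Generators with discrete spectrum}

For $\theta\in L^2(0,\infty)$ with bounded support, write $m_k(\theta)=\int_0^\infty e^{\lambda_ks}\theta(s)\,ds$.

\begin{lemma}\label{shift}
Suppose that $\theta\ne0$ and $m_k(\theta)=O(e^{\delta\lambda_k})$ for every $\delta>0$. Then for each $\ell>0$ there is a nonzero $\tilde\theta\in L^2(0,\ell)$ with $\sup_k|m_k(\tilde\theta)|<\infty$.
\end{lemma}

\begin{proof}
Let $s^*=\max\supp\theta$ and $\delta=\max\{s^*-\ell,s^*/2\}$. The function $\tilde\theta(s)=\theta(s+\delta)$, $s>0$, is nonzero and vanishes for $s>\ell$. Moreover,
$$
m_k(\tilde\theta)=e^{-\delta\lambda_k}m_k(\theta)-\int_0^\delta e^{\lambda_k(s-\delta)}\theta(s)\,ds
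$$
is bounded in $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
$(i)$ By Lemma \ref{shift}, there is a nonzero $\theta\in L^2(0,\ell)$ whose moments $m_k(\theta)$ are bounded. Put
$$
h_1(s)=\theta(\ell-s)e^{\lambda_1(\ell-s)}e_1,\qquad h_0=-\sum_km_k(\theta)\langle K^*e_1,e_k\rangle e_k\in H .
$$
The $k$th coefficient of the integral in \eqref{obs} is $e^{-\lambda_k\ell}m_k(\theta)\langle K^*e_1,e_k\rangle$. Hence \eqref{obs} holds, and $\AC_2$ fails.

$(ii)$ By Lemmas \ref{red} and \ref{Gd}, it suffices to show that $\cU(B)\cap\cK_\beta$ is dense in $\cK_\beta$. Fix $\kappa>0$ and $K_0\in\cK_\beta$ such that $K_0e_k=0$ for all $k$ larger than some $k_0$. Such operators are dense.

\smallskip
Step 1. \emph{Construction of $K$.}
For any $t,\delta>0$ and any $k_1$, the finite sums
$$
\sum_{k>k_1}c_ke^{\lambda_ks}\qquad\text{with}\qquad\sum|c_k|e^{2\lambda_k^\beta}\le\delta
$$
are dense in $L^2(0,t)$. Otherwise the Hahn--Banach theorem provides a nonzero $\theta\in L^2(0,t)$ that is bounded, as a functional, on this convex symmetric set. Then $m_k(\theta)=O(e^{2\lambda_k^\beta})$. Since $\beta<1$, Lemma \ref{shift} contradicts $\mathbf{(M)}$.

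Let $(j_i,l_i)_{i\ge1}$ list every pair of integers $j\ge1$, $l\ge0$ infinitely often. Choose successively disjoint finite sets $J_i\subset\{k>k_0\}$ and numbers $c_k$ such that
\begin{equation}\label{blocks}
\Big\|\sum_{k\in J_i}c_ke^{\lambda_ks}-s^{l_i}\Big\|_{L^2(0,i)}\le\frac1i,\qquad
\sum_{k\in J_i}|c_k|e^{2\lambda_k^\beta+2\lambda_{j_i}^\beta}\le2^{-i}\kappa^2 .
\end{equation}
Set $Ke_k=|c_k|^{1/2}e_{j_i}$ for $k\in J_i$, and $Ke_k=K_0e_k$ for all other $k$. Then $\|K-K_0\|_\beta\le\kappa$. To prove that $K\in\cU(B)$, let $\ell>0$ and let $h$ be admissible with $B^*z_0=0$.

\smallskip
Step 2. \emph{We have $z_0=0$.}
Since $\|\cE_\lambda^\perp K^*\|\le e^{-\lambda^\beta}\|K\|_\beta$, equation \eqref{rec} gives $\|\cE_\lambda^\perp z_0\|\le Ce^{-\lambda^\beta}$. Also $B^*\cE_\lambda z_0=-B^*\cE_\lambda^\perp z_0$. By $\mathbf{(H)}$,
$$
\|\cE_\lambda z_0\|\le C\|B\|e^{N(1+\lambda^\gamma)-\lambda^\beta},
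$$
which tends to zero as $\lambda\to\infty$.

\smallskip
Step 3. \emph{If $z_n=0$, then $z_{n+1}=0$ and $h_n=0$.}
For a.e.\ $s\in\Sigma_n$ and every $k\in J_i$, the $k$th coefficient of \eqref{rec} reads
$$
|c_k|^{1/2}\int_{s_n}^\ell e^{\lambda_k(\ell-r)}\langle z_{n+1}(s,r),e_{j_i}\rangle\,dr=-\langle h_n(s),e_k\rangle .
$$
Multiply by $\operatorname{sgn}(c_k)|c_k|^{1/2}$ and sum over $J_i$. By the Cauchy--Schwarz inequality and \eqref{blocks},
$$
\Big|\int_{s_n}^\ell\sum_{k\in J_i}c_ke^{\lambda_k(\ell-r)}\langle z_{n+1}(s,r),e_{j_i}\rangle\,dr\Big|\le2^{-i/2}\kappa\|h_n(s)\| .
$$
Let $i\to\infty$ with $(j_i,l_i)=(j,l)$ fixed. We get $\int_{s_n}^\ell(\ell-r)^l\langle z_{n+1}(s,r),e_j\rangle\,dr=0$ for all $j$ and $l$. Hence $z_{n+1}=0$, and \eqref{rec} gives $h_n=0$. By induction, $h=0$.
\end{proof}

\section{A lower bound for the cost}

\begin{proof}[Proof of Theorem \ref{T4}]
Since $F=0$, we have $\Lambda=1$ and $\bQ=\bP$. Put
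$$
g(s)=\langle S(\ell-s)KS(s)B\,\E u,f\rangle .
$$
By \eqref{chaos} and the density of simple controls,
$$
\E\Big[\langle y(T;0,u)-y_1,f\rangle\int_0^\ell\theta\,d\widetilde W\Big]=\int_0^\ell\theta\,\big(g-\chi_{(\ell/2,\ell)}\big)\,ds
$$
for every $\theta\in L^2(0,\ell)$. Therefore $\|g-\chi_{(\ell/2,\ell)}\|_{L^2(0,\ell)}\le\sqrt\epsilon$.

The function $g$ extends holomorphically to the strip $0<\operatorname{Re}s<\ell$, where it is bounded by $\|K\|\|B\|\|\E u\|$. This strip contains the Bernstein ellipse of parameter $2$ around $J=[\ell/4,3\ell/4]$. Truncating the Chebyshev series of $g$ gives a polynomial of degree at most $n$ within $C2^{-n}\|\E u\|$ of $g$ in $L^2(J)$.

On the other hand, the Legendre polynomials satisfy
$$
\int_0^1P_k(s)\,ds=\frac{P_{k-1}(0)-P_{k+1}(0)}{2k+1}.
$$
For odd $k$, the numbers $P_{k\pm1}(0)$ have opposite signs and size comparable to $k^{-1/2}$. So the odd orthonormal Legendre coefficients of $\chi_{(0,1)}$ on $(-1,1)$ have size comparable to $1/k$. After rescaling, the distance in $L^2(J)$ from $\chi_{(\ell/2,\ell)}$ to the polynomials of degree at most $n$ is at least $c_1n^{-1/2}$, where $c_1>0$ depends only on $\ell$. Hence
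$$
c_1n^{-1/2}\le\sqrt\epsilon+C2^{-n}\|\E u\|,\qquad n\ge1 .
$$
Taking $n=\lfloor c_1^2/(4\epsilon)\rfloor$ gives $C\|\E u\|\ge2^n\sqrt\epsilon$. This proves the theorem for small $\epsilon$.
\end{proof}

\section{Examples}

{\bf Example 7.1.} Let $d\ge2$, $a\in\cX_0$, $\sigma\in\R$ and $T>0$, and let $G$ be an open ball disjoint from $Q$. Consider
$$
dy=\Delta y\,dt+(\sigma+a(x))y\,dW(t)\quad\text{on }\R^d .
$$
By Theorem \ref{T1}, the terminal states that come from deterministic initial data in $C_c^\infty(G)$ are dense in $L^q_{\cF_T}(\Omega;L^2(\R^d))$ for all $q\in[2,\infty)$. For instance, they approximate $f\max_{[0,T]}W$ for every $f\in L^2(\R^d)$. The function $a$ can be taken as small as we like in any $C^m$ norm.

\smallskip
For the remaining examples we use two classical facts.

(a) Suppose that $\mu_n>0$, $\inf_n(\mu_{n+1}-\mu_n)>0$ and $\sum1/\mu_n=\infty$. If $g\in L^1(1,e)$ and the moments $\int_1^ex^{\mu_n}g(x)\,dx$ are bounded, then $g=0$ \cite{MR}. With $x=e^s$, it follows that $\mathbf{(M)}$ holds whenever the spectrum of $-A$ contains such a sequence.

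(b) If the distinct numbers $\mu_n>0$ satisfy $\sum1/\mu_n<\infty$, then the functions $e^{\mu_ns}$ do not span a dense subspace of $L^2(0,1)$; see \cite{LK}. So $\mathbf{(M)}$ fails whenever the reciprocals of the distinct eigenvalues are summable.

\smallskip
{\bf Example 7.2.} Let $A$ be the Dirichlet Laplacian on $(0,\pi)^d$ with $d\ge2$, and let $B=\chi_G$ for a subset $G$ of positive measure. Then $\mathbf{(H)}$ holds with $\gamma=1/2$ \cite{AEWZ}. Every prime $p\equiv1\pmod 4$ is a sum of two positive squares, so $p+d-2$ is an eigenvalue of $-A$. The reciprocals of these primes have infinite sum, and (a) gives $\mathbf{(M)}$. Thus Theorem \ref{T3}$(ii)$ applies. The resulting $K$ are integral operators, and their kernels are analytic because $\beta>1/2$. We do not know whether a time-independent multiplication operator can give $\AC_2$ on this domain.

\smallskip
{\bf Example 7.3.} Let $A$ be the Dirichlet Laplacian on a bounded interval, or the degenerate operator $\partial_x(x^\alpha\partial_x)$, $0<\alpha<2$, with the boundary conditions of \cite[Example 7.2]{Liu}. In the latter case $\lambda_k=(1-\alpha/2)^2j_{\nu,k}^2$, where $j_{\nu,k}$ are the positive zeros of the Bessel function of order $\nu=|1-\alpha|/(2-\alpha)$. In both cases $\lambda_k$ grows like $k^2$. By (b) and Theorem \ref{T3}$(i)$, no $K\in\cL(H)$ gives $\AC_2$, even with $B=I$.

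The same holds for $A=\Delta-1$ on the round sphere $\mathbb S^d$ in every dimension, since the distinct eigenvalues of $-A$ are $l(l+d-1)+1$, $l\ge0$.

\end{document}
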